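\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}(\lambda,\xi)}
\newcommand{\RR}{\mathcal{R}(n,d,t)}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\PV}{P_{\leq d}}
\newcommand{\PVH}{\hat{P}_{\leq d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ld}{\lambda}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{The reconstruction error of PCA without independent Karhunen--Lo\`eve coefficients}
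\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study rank-$d$ PCA from $n$ observations in infinite dimensions when the Karhunen--Lo\`eve coefficients share a symmetric law but may be dependent. For every such law, every spectrum and every failure probability $e^{-t}$ with $1\leq t\leq n$, we determine the minimax reconstruction error up to a constant factor and a constant dilation of the eigenvalue index. For Gaussian marginals and nearly exponential eigenvalue decay, the multiplicative oracle inequality has a sharp threshold at $n=\frac12 d\log^2 d$. For eigenvalues of order $j^{-\alpha}$ and marginals with tail index $q>2$, the rate $d^{1-\alpha}$ is attainable at fixed confidence for $d$ proportional to $n$ if and only if $q>2\alpha$.
\end{abstract}

\section{Introduction and Notation}

Principal component analysis (PCA) approximates a random element of a Hilbert space by its projection onto a subspace fitted to data. The standardized coordinates of this element in the eigenbasis of its covariance operator, the Karhunen--Lo\`eve coefficients, are always uncorrelated. The strongest guarantees for PCA in infinite dimensions require them to be independent or jointly sub-Gaussian. This is a serious restriction in kernel PCA, where all coefficients are functions of one input variable. The present paper determines what can be guaranteed from their marginal law alone.

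Let $\HH$ be a real separable Hilbert space of infinite dimension, let $X$ be a centered random element of $\HH$ with $\E\|X\|^2<\infty$, and let $X_1,\dots,X_n$ be independent copies of $X$. The reconstruction error of an orthogonal projection $P$ and its empirical version are
\[
R(P)=\E\|X-PX\|^2,\qquad R_n(P)=\frac1n\sum_{i=1}^n\|X_i-PX_i\|^2 .
\]
Write $\mathcal P_d$ for the orthogonal projections of rank $d$, and $R_d^*$ for the minimum of $R$ over $\mathcal P_d$. PCA returns a minimizer $\PVH$ of $R_n$ over $\mathcal P_d$.

Additive bounds for $R(\PVH)-R_d^*$ go back to Shawe-Taylor, Williams, Cristianini and Kandola \cite{SWCK} and to Blanchard, Bousquet and Zwald \cite{BBZ}. Rudi, Canas and Rosasco \cite{RCR} bound $R(\PVH)$ for bounded $X$, and Rei\ss{} and Wahl \cite{RW} obtain sharp bounds in expectation for sub-Gaussian $X$. Expansions of the excess risk for separated leading subspaces can be found in \cite{EEM,DLH}. Our starting point is the work of Milbradt and Wahl \cite{MW}. For independent sub-Gaussian coefficients and eigenvalues with polynomial or nearly exponential decay, they prove the oracle inequality
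\begin{equation}\label{EqOracle}
R(\PVH)\leq C R_d^*
\end{equation}
for all $d\leq cn$, with probability at least $1-e^{-cn}$. They mention weaker moment assumptions but do not treat them. Jirak and Wahl \cite{JW} dispense with independence and assume only marginal moments of order $q>4$. Their results concern the distance between spectral projections and, for polynomial or exponential decay, require $d$ to be at most of order $\sqrt n$. In a related perturbation problem, Wahl \cite{W} suggests that the larger range $d\leq cn$ is tied to the stronger distributional assumptions.

Our aim is to find how far the results of \cite{MW} extend under marginal assumptions. We construct dependent coefficients with any prescribed symmetric law and use them to bound the error of every estimator from below. We then prove a corresponding upper bound, valid for every dependence structure. It turns out that \eqref{EqOracle} can fail for $d$ proportional to $n$ even if each coefficient is exactly standard Gaussian: for nearly exponential decay, the required sample size is $(\frac12+o(1))d\log^2d$. For polynomial decay, the range $d\leq cn$ survives precisely when the marginal tails are light enough, but the exponentially small failure probability is lost.

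We close this section with notation. Put $(u\otimes v)x=\langle v,x\rangle u$, and let $\Sigma=\E X\otimes X$ and $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$. Throughout, $\Sigma=\sum_{j\geq1}\ld_j u_j\otimes u_j$ with an orthonormal basis $(u_j)$ and a summable sequence $\ld_1\geq\ld_2\geq\dots>0$. The Karhunen--Lo\`eve coefficients are $\eta_j=\ld_j^{-1/2}\langle X,u_j\rangle$. With $\PV=\sum_{j\leq d}u_j\otimes u_j$ we have
\[
R(P)=\tr(\Sigma(I-P)),\qquad R_d^*=R(\PV)=\sum_{j>d}\ld_j .
\]
The Schatten norms are denoted by $\|\cdot\|_p$, the Loewner order by $\preceq$, and the positive part of a self-adjoint operator $A$ by $A_+$. An estimator is a measurable map $\tilde P:\HH^n\to\mathcal P_d$.

\section{Main results}

We fix the law of each coefficient and leave their joint law free.

\begin{assumption}\label{AssMarg}
There is a symmetric random variable $\xi$ with $\E\xi^2=1$ such that every $\eta_j$ has the law of $\xi$.
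\end{assumption}

Let $\MM$ be the set of laws of $X$ that have eigenvalues $\ld=(\ld_j)$ and satisfy Assumption \ref{AssMarg} in some eigenbasis. The minimax error at confidence $1-e^{-t}$ is
\[
\RR=\inf\Big\{r>0:\ \sup_{\MM}\Pro\big(R(\tilde P)>r\big)\leq e^{-t}\text{ for some estimator }\tilde P\Big\}.
\]
The estimator may depend on $\ld$, $\xi$ and $t$.

The law of $\xi$ enters through two functions. Let $g:(0,1)\to[0,\infty)$ be the nonincreasing rearrangement of $|\xi|$, so that $g(U)$ has the law of $|\xi|$ if $U$ is uniform on $(0,1)$. With the convention $e^{-s/0}=0$, set
\[
\Phi(s)=\E\,\xi^2e^{-s/\xi^2}\quad(s>0),\qquad \omega(x)=\int_0^x g(u)^2\,du\quad(0\leq x\leq1).
\]
For $1\leq t\leq n$ and $a>0$, define
\begin{equation}\label{EqDefr}
\rho_j(a)=\Phi\Big(\frac{an}{j}\Big)+\omega\Big(\frac tn\Big),\qquad
\rr(a)=\frac1a\sum_{j:\ j\rho_j(a)\geq a}\ld_j\,\rho_j(a).
\end{equation}
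One may think of $\rho_j$ as the fraction of the first $j$ directions that the sample can miss. An index contributes to $\rr$ once this fraction amounts to about one whole direction.

To reach all confidence levels under heavy tails we use least trimmed squares (cf.\ \cite{Mar,LM}). \emph{Trimmed PCA} is a minimizer over $\mathcal P_d$ of
\[
R_n^{t}(P)=\min_{\mathcal I\subseteq\{1,\dots,n\},\ |\mathcal I|\geq n-4t}\ \frac1n\sum_{i\in\mathcal I}\|X_i-PX_i\|^2 .
\]
It uses neither $\ld$ nor $\xi$. We make no claim about its computational cost.

\begin{theorem}\label{ThmMain}
There is an absolute constant $c_0>0$ such that, under Assumption \ref{AssMarg}, for all $d\geq1$ and $1\leq t\leq n$,
\begin{equation}\label{EqMain}
\max\{R_d^*,\ \rr(128)\}\leq\RR\leq\max\{8R_d^*,\ \rr(c_0)\}.
\end{equation}
The upper bound is achieved by trimmed PCA. Moreover, for every $\eps\in(0,1]$, ordinary PCA satisfies, with probability at least $1-e^{-2t}$,
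\begin{equation}\label{EqPCA}
R(\PVH)\leq\max\{(1+\eps)R_n(\PV),\ \rr(c_0\eps^2)\}\qquad\text{for all }d\geq1 .
\end{equation}
\end{theorem}

Changing $a$ only dilates the index of the eigenvalues. Indeed, $\rr$ is nonincreasing, and for $M\in\N$ and $Mj\leq i<M(j+1)$ we have $\rho_i(Ma)\geq\rho_j(a)$ and $\ld_i\geq\ld_{2Mj}$. Hence
\[
\rr(a)\geq\rr(Ma)\geq\frac1a\sum_{j:\ j\rho_j(a)\geq a}\ld_{2Mj}\,\rho_j(a).
\]
In particular, if $\sup_j\ld_j/\ld_{2j}<\infty$, the two sides of \eqref{EqMain} agree up to a factor depending only on this supremum.

A dilation does matter for eigenvalues with nearly exponential decay, that is, when
\begin{equation}\label{EqNED}
K^{-1}\exp(-\alpha j^\beta)\leq\ld_j\leq K\exp(-\alpha j^\beta),\qquad j\geq1,
\end{equation}
for some $\alpha,K>0$ and $\beta\in(0,1]$. For light-tailed $\xi$, the second theorem identifies the sample size needed for \eqref{EqOracle} in this case, including its leading constant.

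\begin{theorem}\label{ThmSharp}
Grant Assumption \ref{AssMarg}, and suppose that $-\log\Phi(s)\sim(s/\kappa)^{1/\gamma}$ as $s\to\infty$ for some $\kappa,\gamma>0$. Fix $\eps\in(0,1)$ and let $d\to\infty$.
\begin{enumerate}
\item[(i)] If $n\geq(1+\eps)\kappa\, d\log^\gamma d$, then, for a constant $C$ depending only on $\eps$ and $\gamma$,
\[
\sup_{\ld}\ \sup_{\MM}\Pro\big(R(\PVH)>CR_d^*\big)\to0 .
\]
\item[(ii)] If $n\leq(1-\eps)\kappa\, d\log^\gamma d$ and \eqref{EqNED} holds, then, for a constant $c>0$ depending only on $\eps$, $\alpha$ and $\beta$,
\[
\inf_{\tilde P}\ \sup_{\MM}\Pro\big(R(\tilde P)>\exp(cd^\beta)R_d^*\big)\to1 .
\]
\end{enumerate}
\end{theorem}

For standard Gaussian $\xi$ we have $-\Phi'(s)=\E e^{-s/\xi^2}=e^{-\sqrt{2s}}$, and therefore
\begin{equation}\label{EqGauss}
\Phi(s)=(1+\sqrt{2s})\,e^{-\sqrt{2s}} .
\end{equation}
The threshold is then $n=\frac12d\log^2d$. For Rademacher $\xi$ we have $\Phi(s)=e^{-s}$, and it is $n=d\log d$.

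\section{Examples and discussion}

We evaluate Theorem \ref{ThmMain} for the two types of spectra considered in \cite{MW} and for two types of marginal laws:
\begin{enumerate}
\item[(G)] $\xi$ is standard Gaussian;
\item[(T$_q$)] $\Pro(|\xi|>x)\asymp x^{-q}$ as $x\to\infty$, where $q>2$.
\end{enumerate}
Here $\asymp$ denotes two-sided bounds. Constants in this section may depend on $\alpha$, $\beta$, $K$ and the law of $\xi$.

\begin{corollary}\label{CorPD}
Grant Assumption \ref{AssMarg}, and let $K^{-1}j^{-\alpha}\leq\ld_j\leq Kj^{-\alpha}$ for all $j$, where $\alpha>1$. Let $1\leq d\leq n$ and $1\leq t\leq n$. In case \textup{(G)},
\[
\RR\asymp d^{1-\alpha}+\Big(\frac tn\log\frac{en}{t}\Big)^{\alpha},
\]
and in case \textup{(T$_q$)},
\[
\RR\asymp d^{1-\alpha}+\Big(\frac tn\Big)^{\alpha(1-2/q)}+\1_{\{q=2\alpha\}}\,n^{1-\alpha}\log n .
\]
\end{corollary}

Take $d$ proportional to $n$. For fixed $t$, the rate $d^{1-\alpha}$ of \cite[Corollary 3]{MW} is attainable in case (T$_q$) exactly when $q>2\alpha$. At $q=2\alpha$, a factor $\log n$ is lost. In case (G) the rate is attainable, but only for $t$ up to order $n^{1/\alpha}/\log n$, whereas independence allows $t$ of order $n$.

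\begin{corollary}\label{CorNED}
Grant Assumption \ref{AssMarg}, let $1\leq t\leq n$, and put
\[
d_*=\frac{n}{\log^2(en)+t\log(en/t)}\ \text{ in case \textup{(G)}},\qquad
d_*=\Big(\frac nt\Big)^{1-2/q}\ \text{ in case \textup{(T$_q$)}}.
\]
There are constants $c,C>0$ with the following properties. If $d\leq cd_*$, then $\RR\leq CR_d^*$ for every spectrum. If $d\geq Cd_*$ and \eqref{EqNED} holds, then $\RR\geq\exp(cd^\beta)R_d^*$.
\end{corollary}

The upper bounds in both corollaries need only one-sided assumptions. Trimmed PCA satisfies them if Assumption \ref{AssMarg} is replaced by
\begin{equation}\label{EqOneSided}
\sup_j\Pro(|\eta_j|>x)\leq 2e^{-x^2/K},\quad\text{respectively}\quad\sup_j\Pro(|\eta_j|>x)\leq Kx^{-q},\qquad x>0,
\end{equation}
and the upper bound of Corollary \ref{CorPD} uses only $\ld_j\leq Kj^{-\alpha}$. This covers the moment assumption of \cite{JW}. Under it, near-optimal reconstruction at fixed confidence is possible for every spectrum up to $d$ of order $n^{1-2/q}$, which exceeds $\sqrt n$ when $q>4$.

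Trimming is often unnecessary. Since $\E R_n(\PV)=R_d^*$, Markov's inequality and \eqref{EqPCA} show that ordinary PCA satisfies the upper bound in \eqref{EqMain} with $2e^{2t}$ in place of $8$. In case (G) one can take $20$ for all $t\leq n$. To see this, note that $\|X-\PV X\|^2/R_d^*$ is a convex combination of the $\eta_j^2$, and $\E e^{\xi^2/4}=\sqrt2$. Jensen's and Markov's inequalities then give $\Pro(R_n(\PV)>10R_d^*)\leq e^{-2n}$.

Let us relate these results to covariance estimation. The coupon collector obstruction at $n\asymp d\log d$ is classical (see \cite{Ver}). For sub-Gaussian marginals, truncation and the inequalities of Rudelson \cite{Rud} or Tropp \cite{Tro} show that a large multiple of $d\log^2d$ observations suffices. Theorem \ref{ThmSharp} shows that the second logarithm is necessary and finds the constant. Theorem \ref{ThmMain} also covers the regime in which the sample misses many directions. There an operator norm bound is not enough, and we count outlying eigenvalues instead.

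\section{Proof of the lower bound in Theorem \ref{ThmMain}}

We first describe the construction. For $D\in\N$, put $x_l=\min\{x:\omega(x)=l/D\}$ for $0\leq l<D$, and $x_D=1$. We call $(x_{l-1},x_l]$, $1\leq l\leq D$, the \emph{$D$-cells}. The integral of $g^2$ over each cell equals $1/D$. Since $g$ is nonincreasing, the lengths $p_l=x_l-x_{l-1}$ satisfy $p_1\leq\dots\leq p_D$.

Partition $\N$ into finite blocks $B$ such that a Hadamard matrix of order $|B|$ exists for each block. Denote its rows, which are mutually orthogonal, by $h^B_1,\dots,h^B_{|B|}\in\{-1,1\}^B$. Let $U$ be uniform on $(0,1)$, let $(\sigma_B)$ be independent Rademacher variables independent of $U$, and set
\begin{equation}\label{EqConstr}
\eta_j=\sigma_B\,g(U)\,h^B_{l,j}\qquad\text{if $j\in B$ and $U$ lies in the $l$-th $|B|$-cell.}
\end{equation}
Each $\eta_j$ has the law of $\xi$. Coefficients in different blocks are uncorrelated, and for $j,k\in B$,
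\[
\E\eta_j\eta_k=\frac1{|B|}\sum_lh^B_{l,j}h^B_{l,k}=\1_{\{j=k\}}.
\]
Thus, for any orthonormal basis $(u_j)$, the law of $X=\sum_j\sqrt{\ld_j}\,\eta_ju_j$ belongs to $\MM$.

Let $U_1,\dots,U_n$ be the uniform variables that generate $X_1,\dots,X_n$. Let $N_D$ be the number of $D$-cells containing none of them, and put
\[
T=\sum_B\ld_{\max B}\,N_{|B|}.
\]
We need two lemmas. The first shows that no estimator can recover the directions belonging to empty cells.

\begin{lemma}\label{LemAny}
For every estimator $\tilde P$ and every $r>0$,
\[
\sup_{\MM}\Pro\big(R(\tilde P)>r\big)\geq\Pro(T>r).
\]
\end{lemma}

\begin{proof}
Fix $J\in\N$, and let $T_J$ be the part of $T$ coming from blocks $B\subseteq\{1,\dots,J\}$. For each such block and each empty $|B|$-cell, with index $l$, consider the vector $\sum_{j\in B}\ld_j^{-1/2}h^B_{l,j}u_j$. By \eqref{EqConstr}, it is orthogonal to $X_1,\dots,X_n$. Let $\Pi$ be the orthogonal projection onto the span of all these vectors. Block $B$ contributes an $N_{|B|}$-dimensional subspace of $\operatorname{span}(u_j:j\in B)$, so $\tr(\Sigma\Pi)\geq T_J$.

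Let $M>\max(J,n)$ and $\HH_M=\operatorname{span}(u_1,\dots,u_M)$. Let $O$ be an independent Haar distributed orthogonal map of $\HH_M$, extended by the identity on $\HH_M^\perp$. For each value of $O$, the law of $OX$ lies in $\MM$. The error of the estimator under this law is
\[
\tr(\Sigma(I-P')),\qquad\text{where } P'=O^*\tilde P(OX_1,\dots,OX_n)O .
\]
Condition on the $U_i$ and $X_i$. The space $V=\HH_M\cap\{X_1,\dots,X_n\}^\perp$ has dimension at least $M-n$ and contains the range of $\Pi$. Let $O'$ be an independent Haar distributed orthogonal map of $V$, extended by the identity. Then $OO'$ has the law of $O$, and $OO'X_i=OX_i$ for all $i$. For a unit vector $v\in V$, it follows that
\[
\E\|P'v\|^2=\E\|\tilde P(OX_1,\dots,OX_n)OO'v\|^2\leq\frac d{M-n}.
\]
Hence $\E\|P'\Pi\|_2^2\leq dJ/(M-n)$.

Any two orthogonal projections satisfy $\|P'+\Pi\|_\infty\leq1+\|P'\Pi\|_\infty$. Indeed, $P'+\Pi=AA^*$ for the row operator $A=(P',\Pi)$, and $A^*A$ has diagonal blocks $P',\Pi$ and off-diagonal blocks $P'\Pi,\Pi P'$. Therefore $I-P'\succeq\Pi-\|P'\Pi\|_\infty I$, and
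\[
\tr(\Sigma(I-P'))\geq T_J-\|P'\Pi\|_\infty\tr\Sigma .
\]
The last term tends to zero in probability as $M\to\infty$. The supremum over $\MM$ dominates the average over $O$, so it is at least $\Pro(T_J>r)$. Now let $J\to\infty$.
\end{proof}

The second lemma shows how $\Phi$ and $\omega$ arise.

\begin{lemma}\label{LemCells}
For all $D,m\in\N$,
\[
\E N_D\geq D\,\Phi\Big(\Big(1+\frac1m\Big)\frac nD\Big)-m\qquad\text{and}\qquad\operatorname{Var}N_D\leq\E N_D .
\]
On the event $\{\min_iU_i>x\}$, we have $N_D\geq D\omega(x)-1$ for all $D$.
\end{lemma}

\begin{proof}
For the first claim we may assume $m<D$. Put $n'=(1+1/m)n$ and let $l\leq D-m$. Monotonicity of the lengths gives $p_l\leq1/(m+1)$, so $(1-p_l)^n\geq e^{-np_l/(1-p_l)}\geq e^{-n'p_l}$. On cell $l+1$, the function $g^2$ is at most its average over cell $l$, which is $1/(Dp_l)$. Consequently,
\[
(1-p_l)^n\geq D\int_{x_l}^{x_{l+1}}g(u)^2\exp\Big(-\frac{n'}{Dg(u)^2}\Big)\,du .
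\]
Summing over $1\leq l\leq D-m$ covers all but $m$ cells, and each omitted cell contributes at most $1$ to $D\Phi(n'/D)$. This proves the first claim.

The indicators of emptiness are negatively correlated because $1-p_k-p_l\leq(1-p_k)(1-p_l)$. This gives the variance bound. Finally, every cell with index $l\leq\min(D\omega(x),D-1)$ is contained in $(0,x]$, which gives the last claim.
\end{proof}

\begin{proof}[End of proof of the lower bound]
The bound $\RR\geq R_d^*$ is trivial. By Lemma \ref{LemAny}, it remains to find blocks for which $\Pro(T>\rr(128))>e^{-t}$. Take $B_k=\{2^k,\dots,2^{k+1}-1\}$ for $k\geq0$, and write
\[
\ell_k=\ld_{\max B_k},\qquad m_k=2^k\Phi(2n/2^k),\qquad m_k'=2^k\omega(t/n),
\]
\[
A=\sum_{k:\ m_k\geq16}\ell_km_k,\qquad A'=\sum_{k:\ m_k'\geq16}\ell_km_k' .
\]
Both sums are finite, and $A'>0$. For $j\in B_{k+1}$ we have $\ld_j\leq\ell_k$, $j<2^{k+2}$ and $\rho_j(128)\leq2^{1-k}\max(m_k,m_k')$. If in addition $j\rho_j(128)\geq128$, then $\max(m_k,m_k')\geq16$. The index $j=1$ does not contribute to $\rr(128)$, so
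\begin{equation}\label{EqAA}
\rr(128)\leq\frac{4(A+A')}{128}<\frac{\max(A,A')}{4}.
\end{equation}

Suppose first that $A\geq A'$, and let $T_1=\sum_{k:\,m_k\geq16}\ell_kN_{2^k}$. For these $k$, Lemma \ref{LemCells} gives $\E N_{2^k}\geq m_k-1\geq\max(15,m_k/2)$, and the standard deviation of $N_{2^k}$ is at most $\E N_{2^k}/\sqrt{15}$. By the triangle inequality in $L^2$, the standard deviation of $T_1$ is at most $\E T_1/\sqrt{15}$. Chebyshev's inequality yields
\[
\Pro(T\geq A/4)\geq\Pro(T_1\geq\E T_1/2)\geq11/15>e^{-t}.
\]

Suppose next that $A<A'$, and put $x=t/(2n)\leq1/2$. The event $\{\min_iU_i>x\}$ has probability $(1-x)^n\geq4^{-xn}=2^{-t}>e^{-t}$. Concavity gives $\omega(x)\geq\omega(t/n)/2$. On this event, therefore, $N_{2^k}\geq m_k'/2-1\geq m_k'/4$ whenever $m_k'\geq16$, and so $T\geq A'/4$. In both cases, \eqref{EqAA} completes the proof.
\end{proof}

\section{Proof of the upper bounds in Theorem \ref{ThmMain}}

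In this section, $c$ and $C$ are positive absolute constants whose values may vary. We work in greater generality: $\Phi:(0,\infty)\to[0,1]$ is any nonincreasing function and $\omega:(0,1]\to(0,1]$ is any function such that
\begin{equation}\label{EqDom}
\E\,\eta_j^2e^{-s/\eta_j^2}\leq\Phi(s)\qquad\text{and}\qquad\E\,\eta_j^2w\leq\omega(x)
\end{equation}
for all $j$, $s$, $x$ and all random variables $0\leq w\leq1$ with $\E w\leq x$. Under Assumption \ref{AssMarg}, the functions of Section 2 qualify, by the Hardy--Littlewood rearrangement inequality. We keep the definition \eqref{EqDefr} and prove a statement that is uniform over projections of all ranks.

\begin{theorem}\label{ThmTech}
There is an absolute constant $c_0>0$ such that the following holds under \eqref{EqDom}. For $\eps\in(0,1]$ and $1\leq t\leq n$, with probability at least $1-e^{-2t}$, every orthogonal projection $P$ satisfies
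\[
R(P)\leq\max\{(1+\eps)R_n^t(P),\ \rr(c_0\eps^2)\}.
\]
\end{theorem}

We first deduce the upper bounds in Theorem \ref{ThmMain}. Inequality \eqref{EqPCA} follows from $R_n^t(\PVH)\leq R_n(\PVH)\leq R_n(\PV)$. For trimmed PCA, put
\[
V_i=\min\Big(1,\frac{t\|X_i-\PV X_i\|^2}{nR_d^*}\Big).
\]
Since $\sum_i\E V_i\leq t$, we have $\E\exp(\sum_iV_i)\leq e^{(e-1)t}$. Hence $\sum_iV_i\leq4t$ with probability at least $1-e^{-2t}$. On this event, $\mathcal I=\{i:V_i<1\}$ has at least $n-4t$ elements and shows that $R_n^t(\PV)\leq4R_d^*$. Theorem \ref{ThmTech} with $\eps=1$ now gives the upper bound in \eqref{EqMain}, because $2e^{-2t}\leq e^{-t}$.

The proof of Theorem \ref{ThmTech} rests on two lemmas. For a self-adjoint operator $A$, let $N_+(A)$ be the maximal dimension of a subspace on which its quadratic form is positive definite. This number is invariant under congruence. If $A$ is compact and $\delta>0$, then $N_+(A-\delta I)$ counts the eigenvalues of $A$ above $\delta$.

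The first lemma is a counting version of Rudelson's inequality \cite{Rud}. For the operator norm, a dimension-free form of that inequality was obtained by van Handel \cite{vH} through chaining. We use the noncommutative Khintchine inequality with the constant of Buchholz \cite{Buc}: for matrices $A_i$, independent Rademacher variables $\sigma_i$ and $p\in\N$,
\begin{equation}\label{EqNCK}
\E\Big\|\sum_i\sigma_iA_i\Big\|_{2p}^{2p}\leq(2p-1)!!\,\max\Big\{\tr\Big(\sum_iA_iA_i^*\Big)^p,\ \tr\Big(\sum_iA_i^*A_i\Big)^p\Big\}.
\end{equation}
Note that $(2p-1)!!\leq p^p$.

\begin{lemma}\label{LemCount}
Let $z_1,\dots,z_n\in\HH$ satisfy $\sum_iz_i\otimes z_i\preceq I$. Then, for every $\delta>0$,
\[
\E N_+\Big(\sum_i\sigma_i\,z_i\otimes z_i-\delta I\Big)\leq4\sum_i\exp\Big(-\frac{c\delta^2}{\|z_i\|^2}\Big).
\]
\end{lemma}

\begin{proof}
Discard zero vectors. Let $\tau>0$, to be chosen below, and put $m=\sum_i\exp(-\tau^2/\|z_i\|^2)$. At most $em$ vectors have norm greater than $\tau$, and removing them changes the count by at most $em$. Group the other vectors into the sets
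\[
\mathcal I_k=\{i:\ 2^k\leq\tau^2/\|z_i\|^2<2^{k+1}\},\qquad k\geq0,
\]
and put $S_k=\sum_{i\in\mathcal I_k}\sigma_iz_i\otimes z_i$ and $S=\sum_kS_k$. Let $E_k$ be the span of the $z_i$ with $i\in\mathcal I_0\cup\dots\cup\mathcal I_k$, and let $Q_k$ be the orthogonal projection onto $E_k\ominus E_{k-1}$, where $E_{-1}=\{0\}$. The definition of $m$ gives $\operatorname{rank}Q_k\leq m\exp(2^{k+1})$.

Let $0\leq l\leq k$. We apply \eqref{EqNCK} to $S_kQ_l$ with $p=2^l$. The two operators on its right-hand side are
\[
\sum_{i\in\mathcal I_k}\|Q_lz_i\|^2\,z_i\otimes z_i\qquad\text{and}\qquad\sum_{i\in\mathcal I_k}\|z_i\|^2\,Q_lz_i\otimes Q_lz_i .
\]
Both have operator norm at most $v=\tau^22^{-k}$ and trace at most $v\operatorname{rank}Q_l$. Writing $\theta_h=2e\tau2^{-h/2}$, we get
\begin{equation}\label{EqBlock}
\E\|S_kQ_l\|_{2p}^{2p}\leq(pv)^p\,me^{2p}=m\,4^{-p}\,\theta_{k-l}^{2p}.
\end{equation}

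For integers $a,b\geq0$, put $h=\max(a,b)$ and $T_{ab}=\sum_{k\geq h}Q_{k-a}S_kQ_{k-b}$. Then $S=\sum_{a,b}T_{ab}$. The summands of $T_{ab}$ have mutually orthogonal ranges, and so do their adjoints. The nonzero singular values $s_j(T_{ab})$ are therefore those of the summands taken together. The Schatten norms of the $k$-th summand are bounded by those of $S_kQ_{k-h}$. Using $(s-\theta)_+\leq\theta(s/\theta)^{2p}$ and \eqref{EqBlock} with $l=k-h$, we obtain
\[
\E\sum_j\big(s_j(T_{ab})-\theta_h\big)_+\leq\theta_h\,m\sum_{l\geq0}4^{-2^l}\leq\theta_h\,m .
\]
Cut the singular values of each $T_{ab}$ at $\theta_h$ and sum over $a,b$. This gives $S=S'+S''$ with
\[
\|S'\|_\infty\leq\Theta,\qquad\E\|S''\|_1\leq\Theta m,\qquad\Theta=\sum_{h\geq0}(2h+1)\theta_h .
\]
Here $\Theta$ is an absolute constant times $\tau$, and we choose $\tau$ such that $2\Theta=\delta$. Let $\Pi$ be the spectral projection of $S$ for $(\delta,\infty)$, and let $N$ be its rank. Then $2\Theta N\leq\tr(\Pi S)\leq\Theta N+\|S''\|_1$, so $\E N\leq m$. Restoring the removed vectors gives the bound $(1+e)m\leq4m$.
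\end{proof}

The dependence between the coefficients is handled by convexity. For $s>0$, the function $y\mapsto ye^{-s/y}$ is convex on $[0,\infty)$. The sum $y_J=\sum_{j\leq J}\eta_j^2$ is the average of the variables $J\eta_j^2$, so Jensen's inequality and \eqref{EqDom} give
\begin{equation}\label{EqJensen}
\E\,y_Je^{-s/y_J}\leq J\,\Phi(s/J).
\end{equation}
For the construction \eqref{EqConstr}, in which all $|\eta_j|$ coincide, this is an equality.

\begin{lemma}\label{LemTrace}
Under \eqref{EqDom}, for every $\delta\in(0,1]$,
\[
\E\tr\big((1-\delta)\Sigma-\hat\Sigma\big)_+\leq\frac C\delta\sum_{j\geq1}\ld_j\,\Phi\Big(\frac{c\delta^2n}{j}\Big).
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound with $1-4\delta$ in place of $1-\delta$ on the left. The functional $\tr A_+=\sup_{0\preceq Q\preceq I}\tr(QA)$ is monotone, convex and subadditive. We symmetrize with an offset, as in \cite{LRS}. If $\hat\Sigma'$ is the sample covariance of an independent sample $X_1',\dots,X_n'$, then
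\[
(1+\delta)\big((1-4\delta)\Sigma-\hat\Sigma\big)\preceq\E\big[\hat\Sigma'-\hat\Sigma-\delta(\hat\Sigma+\hat\Sigma'+2\Sigma)\,\big|\,X_1,\dots,X_n\big].
\]
Exchanging $X_i$ and $X_i'$ leaves $\hat\Sigma+\hat\Sigma'$ unchanged. With $W=n^{-1}\sum_i\sigma_iX_i\otimes X_i$, Jensen's inequality and subadditivity therefore give
\begin{align*}
\E\tr\big((1-4\delta)\Sigma-\hat\Sigma\big)_+&\leq2\,\E\tr\big(W-\delta(\hat\Sigma+\Sigma)\big)_+\\
&=2\delta\int_0^\infty\E N_+\big(W-\delta(\hat\Sigma+\Sigma+\mu I)\big)\,d\mu .
\end{align*}
The vectors $z_i=n^{-1/2}(\hat\Sigma+\Sigma+\mu I)^{-1/2}X_i$ satisfy $\sum_iz_i\otimes z_i\preceq I$ and $n\|z_i\|^2\leq\langle X_i,(\Sigma+\mu I)^{-1}X_i\rangle$. By congruence and Lemma \ref{LemCount}, applied conditionally on the sample, the last expression is at most
\begin{equation}\label{EqInt}
8\delta n\,\E\int_0^\infty e^{-b/y(\mu)}\,d\mu,\qquad\text{where } b=c\delta^2n,\quad y(\mu)=\sum_j\frac{\ld_j}{\ld_j+\mu}\eta_j^2 .
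\end{equation}

We estimate the integral by the weak-type form of Hardy's inequality. Put $F(\nu)=\sum_{j:\,\ld_j>\nu}\eta_j^2$. Then $\mu y(\mu)\leq\sum_j\min(\ld_j,\mu)\eta_j^2=\int_0^\mu F(\nu)\,d\nu$. Splitting this integral according to whether $F>v/2$, we see that $y(\mu)>v$ implies
\[
\mu\leq\frac2v\int_0^\infty F(\nu)\1_{\{F(\nu)>v/2\}}\,d\nu .
\]
Since $e^{-b/y}=\int_0^\infty\1_{\{y>b/x\}}e^{-x}\,dx$ and $\int_z^\infty xe^{-x}\,dx\leq2e^{-z/2}$, it follows that
\[
\int_0^\infty e^{-b/y(\mu)}\,d\mu\leq\frac2b\int_0^\infty F(\nu)\int_{b/(2F(\nu))}^\infty xe^{-x}\,dx\,d\nu\leq\frac4b\int_0^\infty F(\nu)e^{-b/(4F(\nu))}\,d\nu .
\]
For $0<\nu<\ld_1$, let $J$ be the number of eigenvalues above $\nu$. By \eqref{EqJensen} and the monotonicity of $\Phi$,
\[
\E\,F(\nu)e^{-b/(4F(\nu))}\leq J\,\Phi\Big(\frac b{4J}\Big)\leq2\sum_{j:\ \ld_j>\nu}\Phi\Big(\frac b{8j}\Big).
\]
Integrating over $\nu$ shows that \eqref{EqInt} is at most $64\delta nb^{-1}\sum_j\ld_j\Phi(b/(8j))$, as required.
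\end{proof}

\begin{proof}[End of proof of Theorem \ref{ThmTech}]
We localize, following the general scheme of \cite{BBM}. Put $\delta=\eps/20$ and $a=c_0\eps^2$. With $c$ and $C$ from Lemma \ref{LemTrace}, choose the absolute constant $c_0$ so small that
\begin{equation}\label{EqChoice}
a\leq c\delta^2,\qquad2a<\delta^2,\qquad2a(C/\delta+1)\leq\delta/2 .
\end{equation}
Write $\rho_j=\rho_j(a)$, $r=\rr(a)\in(0,\infty)$ and $\ld_j'=\min(\ld_j,r)$. Since $\rho_j$ is nondecreasing in $j$, the indices with $j\rho_j<a$ form an initial segment, over which the $\rho_j$ sum to at most $a$. Hence
\begin{equation}\label{EqFix}
\sum_j\ld_j'\rho_j\leq2ar .
\end{equation}

Let $A=\sum_j(\ld_j/\ld_j')^{1/2}u_j\otimes u_j$, and put $Y=A^{-1}X$ and $Y_i=A^{-1}X_i$. The covariance operator $\Sigma_Y$ has eigenvalues $\ld_j'$, and $Y$ has the same coefficients $\eta_j$ as $X$. Let
\[
\mathcal Q=\{Q:\ 0\preceq Q\preceq I,\ \tr(Q\Sigma_Y)=r/2\}.
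\]
If $P$ is an orthogonal projection with $R(P)>r$, then
\begin{equation}\label{EqQP}
Q_P=\frac r{2R(P)}A(I-P)A\in\mathcal Q,\qquad\langle Y_i,Q_PY_i\rangle=\frac r{2R(P)}\|X_i-PX_i\|^2 .
\end{equation}
To check that $Q_P\preceq I$, use $A^2\preceq I+\Sigma/r$, which gives
\[
\|A(I-P)A\|_\infty=\|(I-P)A^2(I-P)\|_\infty\leq1+R(P)/r\leq2R(P)/r .
\]

We truncate at the level $M=\delta^2rn/t$. By \eqref{EqDom} and \eqref{EqFix}, we have $\E\|Y\|^2w\leq2ar$ whenever $0\leq w\leq1$ and $\E w\leq t/n$. Suppose that $\pi=\Pro(\|Y\|^2>M)$ exceeds $t/n$. Then the choice $w=t(n\pi)^{-1}\1_{\{\|Y\|^2>M\}}$ gives $\delta^2r\leq2ar$, contradicting \eqref{EqChoice}. Thus $\pi\leq t/n$, and so
\begin{equation}\label{EqTrunc}
\E\|Y\|^2\1_{\{\|Y\|^2>M\}}\leq2ar .
\end{equation}
Define
\[
f_Q(y)=\langle y,Qy\rangle\1_{\{\|y\|^2\leq M\}},\qquad Z=\sup_{Q\in\mathcal Q}\Big(\E f_Q(Y)-\frac1n\sum_if_Q(Y_i)\Big).
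\]
The supremum may be restricted to a countable subset that is dense in the weak operator topology. For $Q\in\mathcal Q$,
\[
0\leq f_Q\leq M,\qquad r/2-2ar\leq\E f_Q(Y)\leq r/2,\qquad\operatorname{Var}f_Q(Y)\leq Mr/2 .
\]
With $\hat\Sigma_Y$ the sample covariance of the $Y_i$, we have
\[
Z\leq\frac{\delta r}2+\tr\big((1-\delta)\Sigma_Y-\hat\Sigma_Y\big)_++\frac1n\sum_i\|Y_i\|^2\1_{\{\|Y_i\|^2>M\}} .
\]
Lemma \ref{LemTrace} for $Y$, together with \eqref{EqChoice}, \eqref{EqFix} and \eqref{EqTrunc}, gives $\E Z\leq\delta r$.

We now use Bousquet's version of Talagrand's inequality \cite{Bou}. For a countable class of centered functions bounded in modulus by $M$ and with variances at most $v$, it implies that the supremum $Z$ of their empirical means satisfies
\[
\Pro\Big(Z>2\E Z+\sqrt{2vx/n}+2Mx/n\Big)\leq e^{-x},\qquad x>0 .
\]
Taking $x=2t$, we find that $Z\leq(2+\sqrt2+4\delta)\delta r\leq4\delta r$ with probability at least $1-e^{-2t}$. On this event, for all $Q\in\mathcal Q$ and all $\mathcal I$ with $|\mathcal I|\geq n-4t$,
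\[
\frac1n\sum_{i\in\mathcal I}\langle Y_i,QY_i\rangle\geq\frac1n\sum_{i=1}^nf_Q(Y_i)-\frac{4tM}n\geq\frac r2-2ar-4\delta r-4\delta^2r\geq(1-10\delta)\frac r2 .
\]
By \eqref{EqQP}, every $P$ with $R(P)>r$ then satisfies $R_n^t(P)\geq(1-\eps/2)R(P)\geq R(P)/(1+\eps)$.
\end{proof}

\section{Proof of Theorem \ref{ThmSharp}}

\begin{proof}[Proof of \textup{(i)}]
Let $\zeta=(\eta_1,\dots,\eta_d)^\top$ and $y=\|\zeta\|^2$. Let $\zeta_i$ be the corresponding vectors of the sample, and put $G=n^{-1}\sum_i\zeta_i\zeta_i^\top$. We first bound the smallest eigenvalue of $G$ from below. We use the inequality
\[
\E\tr\exp\Big(\sum_iA_i\Big)\leq\tr\exp\Big(\sum_i\log\E e^{A_i}\Big)
\]
for independent symmetric random matrices, due to Tropp \cite[Lemma 3.4]{Tro}.

For $\theta>0$, put $w=n/(y+n/\theta)$. Since $1-e^{-x}\geq x/(1+x)$ for $x\geq0$, we have $\exp(-\theta\zeta\zeta^\top/n)\preceq I-n^{-1}w\,\zeta\zeta^\top$. As $\log A\preceq A-I$ for positive definite $A$, we obtain
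\[
\E\tr e^{-\theta G}\leq\tr\exp\big(-\E\,w\zeta\zeta^\top\big).
\]
Let $v$ run through an orthonormal eigenbasis of $\E\,w\zeta\zeta^\top$. Since $\E\langle\zeta,v\rangle^2=1$, Jensen's inequality for the probability measure $\langle\zeta,v\rangle^2\,d\Pro$ gives
\[
\exp\big(-\E\,w\langle\zeta,v\rangle^2\big)\leq\E\,\langle\zeta,v\rangle^2e^{-w}.
\]
Summing over $v$ yields $\E\tr e^{-\theta G}\leq\E\,ye^{-w}$. For $\delta\in(0,1)$, we have $w\geq\min((1-\delta)n/y,\delta\theta)$. By \eqref{EqJensen},
\begin{equation}\label{EqLaplace}
\E\tr e^{-\theta G}\leq d\,\Phi\big((1-\delta)n/d\big)+de^{-\delta\theta}.
\end{equation}

Take $\delta=\eps/3$, so that $(1-\delta)n/d\geq(1+\eps/3)\kappa\log^\gamma d$. Choose $b\in(0,1/2]$ with $1+2b<(1+\eps/3)^{1/\gamma}$, and put $\theta=2\delta^{-1}\log d$ and $\tau=b\delta/2$. For large $d$, both terms in \eqref{EqLaplace} are at most $d^{-2b}$. Since $e^{\theta\tau}=d^b$, Markov's inequality shows that $G\succeq\tau I$ with probability at least $1-2d^{-b}$.

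On this event, $\PV\Sigma\PV\preceq\tau^{-1}\PV\hat\Sigma\PV$, and hence
\begin{align*}
R(\PVH)&\leq R_d^*+\frac1{\tau n}\sum_i\|(I-\PVH)\PV X_i\|^2\\
&\leq R_d^*+\frac2\tau\big(R_n(\PVH)+R_n(\PV)\big)\leq R_d^*+\frac4\tau R_n(\PV).
\end{align*}
Finally, $\|X-\PV X\|^2/R_d^*$ is a convex combination of the $\eta_j^2$. It has mean one and second moment at most $\E\xi^4=\int_0^\infty\Phi(s)\,ds<\infty$. Thus $\Pro(R_n(\PV)>2R_d^*)\leq\E\xi^4/n$. These estimates are uniform over $\ld$ and $\MM$, which proves (i) with $C=1+8/\tau$.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
Kronecker products of the Hadamard matrices of orders $2$ and $12$ give Hadamard matrices of all orders $2^i12^k$. Since $\log12/\log2$ is irrational, the ratio of consecutive numbers of this form tends to one. For large $d$, there is therefore such an order $D$ with
\[
(1-\eps/2)d\leq D\leq(1-\eps/4)d .
\]
Use the construction \eqref{EqConstr} with the block $\{1,\dots,D\}$ and singleton blocks otherwise. Fix $m\in\N$ such that $\vartheta=(1+1/m)(1-\eps)/(1-\eps/2)<1$. By Lemma \ref{LemCells},
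\[
\E N_D\geq D\,\Phi(\vartheta\kappa\log^\gamma d)-m=d^{1-\vartheta^{1/\gamma}+o(1)}\to\infty ,
\]
and $\Pro(N_D=0)\leq1/\E N_D\to0$. Thus $T\geq\ld_D$ with probability tending to one.

Under \eqref{EqNED}, comparison with an integral gives
\begin{equation}\label{EqTail}
R_d^*\leq C'd^{1-\beta}\exp(-\alpha d^\beta)
\end{equation}
with $C'=C'(\alpha,\beta,K)$. For any $0<c<\alpha(1-(1-\eps/4)^\beta)$, it follows that $\ld_D>\exp(cd^\beta)R_d^*$ for large $d$. Lemma \ref{LemAny} gives the claim.
\end{proof}

\section{Proofs of the corollaries}

Constants in this section may depend on $\alpha$, $\beta$, $K$, the law of $\xi$ and a fixed value of $a$. In case (G), $\Phi$ is given by \eqref{EqGauss}. Moreover, $g(u)^2\asymp\log(1/u)$ for small $u$, so $\omega(x)\asymp x\log(e/x)$. In case (T$_q$), we have $g(u)\asymp u^{-1/q}$ for small $u$, and
\begin{equation}\label{EqTq}
\Phi(s)\asymp\min(1,s^{1-q/2}),\qquad\omega(x)\asymp x^{1-2/q}.
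\end{equation}
The estimate for $\Phi$ follows from
\[
e^{-1}s\,\Pro(\xi^2>s)\leq\Phi(s)=\int_0^\infty e^{-x}\,\E\,\xi^2\1_{\{\xi^2>s/x\}}\,dx
\]
and $\E\,\xi^2\1_{\{\xi^2>v\}}\leq Cv^{1-q/2}$.

Under \eqref{EqOneSided}, the same calculations show that \eqref{EqDom} holds with the pair $\min(1,Ce^{-c\sqrt s})$, $\min(1,Cx\log(e/x))$, respectively with the pair $\min(1,Cs^{1-q/2})$, $\min(1,Cx^{1-2/q})$. Section 5 uses only \eqref{EqDom}, so the upper estimates below also prove the one-sided statements of Section 3.

\begin{proof}[Proof of Corollary \ref{CorPD}]
Fix $a>0$, and write $\phi_j=\Phi(an/j)$ and $w=\omega(t/n)$. For $b>0$, put
\[
S_1(b)=\sum_{j:\ j\phi_j\geq b}\ld_j\phi_j,\qquad S_2(b)=w\sum_{j:\ jw\geq b}\ld_j .
\]
Distinguishing which of $\phi_j$ and $w$ is larger, we get
\[
\max\{S_1(a),S_2(a)\}\leq a\,\rr(a)\leq2S_1(a/2)+2S_2(a/2).
\]
Let $b\in\{a/2,a\}$. Since $w\leq1$, we have $S_2(b)\asymp w^\alpha$. The indices $j\geq Cn$ show that $S_1(b)\geq cn^{1-\alpha}$. In case (G), the bound $\phi_j\leq C\min(1,(j/n)^\alpha)$ then gives $S_1(b)\asymp n^{1-\alpha}$.

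In case (T$_q$), by \eqref{EqTq}, the first index $j_0$ with $j_0\phi_{j_0}\geq b$ is of order $n^{1-2/q}$. Hence
\[
S_1(b)\asymp\sum_{j\geq j_0}j^{-\alpha}\min\Big(1,\frac jn\Big)^{q/2-1}\asymp
\begin{cases}
n^{1-\alpha},&q>2\alpha,\\
n^{1-\alpha}\log(en),&q=2\alpha,\\
n^{-\alpha(1-2/q)},&q<2\alpha.
\end{cases}
\]
Insert these estimates into \eqref{EqMain} with $a=128$ and $a=c_0$. The claim follows because $R_d^*\asymp d^{1-\alpha}\geq n^{1-\alpha}$ and $t\geq1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorNED}]
For each $a>0$, there are $c_a,C_a>0$ such that
\begin{equation}\label{EqThr}
j\rho_j(a)<a\ \text{ for } j\leq c_ad_*,\qquad j\rho_j(a)\geq a\ \text{ for } j\geq C_ad_* .
\end{equation}
In case (T$_q$), this follows from $j\omega(t/n)\asymp j/d_*$ and $j\Phi(an/j)\leq C(j/d_*)^{q/2}$. In case (G), $d_*$ is of the order of the smaller of $1/\omega(t/n)$ and $n/\log^2(en)$. By \eqref{EqGauss}, $j\Phi(an/j)$ is less than $a/2$ when $j$ is below a small multiple of $n/\log^2(en)$, and at least $a$ when $j$ is above a large multiple of it. This proves \eqref{EqThr}.

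If $d\leq c_ad_*$ with $a=c_0$, only indices $j>d$ contribute to $\rr(c_0)$. Since $\rho_j\leq2$, we get $\rr(c_0)\leq2R_d^*/c_0$, and \eqref{EqMain} gives the first claim.

Now let $d\geq Cd_*$ with $C$ large. Then $d$ is large too, because $d_*$ is bounded away from zero. By \eqref{EqThr}, the index $j=\lceil d/2\rceil$ contributes to $\rr(128)$, so $\rr(128)\geq\ld_j/j$. By \eqref{EqNED} and \eqref{EqTail}, this is at least $\exp(cd^\beta)R_d^*$. The second claim now follows from \eqref{EqMain}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBM} P.~L. Bartlett, O.~Bousquet and S.~Mendelson. Local Rademacher complexities. \emph{Ann. Statist.}, 33:1497--1537, 2005.

\bibitem{BBZ} G.~Blanchard, O.~Bousquet and L.~Zwald. Statistical properties of kernel principal component analysis. \emph{Mach. Learn.}, 66:259--294, 2007.

\bibitem{Bou} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334:495--500, 2002.

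\bibitem{Buc} A.~Buchholz. Optimal constants in Khintchine type inequalities for fermions, Rademachers and $q$-Gaussian operators. \emph{Bull. Pol. Acad. Sci. Math.}, 53:315--321, 2005.

\bibitem{DLH} T.~H. Dinh, C.~T. Le and M.~T. Ho. Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989, 2026.

\bibitem{EEM} A.~El Hanchi, M.~Erdogdu and C.~Maddison. A geometric analysis of PCA. arXiv:2510.20978, 2025.

\bibitem{JW} M.~Jirak and M.~Wahl. Perturbation bounds for eigenspaces under a relative gap condition. \emph{Proc. Amer. Math. Soc.}, 148:479--494, 2020.

\bibitem{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}, 2015.

\bibitem{LM} G.~Lugosi and S.~Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.}, 49:393--410, 2021.

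\bibitem{Mar} R.~Maronna. Principal components and orthogonal regression based on robust scales. \emph{Technometrics}, 47:264--273, 2005.

\bibitem{MW} C.~Milbradt and M.~Wahl. High-probability bounds for the reconstruction error of PCA. arXiv:1909.10787, 2019.

\bibitem{RW} M.~Rei\ss{} and M.~Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Ann. Statist.}, 48:1098--1123, 2020.

\bibitem{Rud} M.~Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.}, 164:60--72, 1999.

\bibitem{RCR} A.~Rudi, G.~D. Canas and L.~Rosasco. On the sample complexity of subspace learning. arXiv:1408.5032, 2014.

\bibitem{SWCK} J.~Shawe-Taylor, C.~K.~I. Williams, N.~Cristianini and J.~Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. \emph{IEEE Trans. Inform. Theory}, 51:2510--2522, 2005.

\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

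\bibitem{vH} R.~van Handel. Chaining, interpolation and convexity II: the contraction principle. \emph{Ann. Probab.}, 46:1764--1805, 2018.

\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, pages 210--268. Cambridge University Press, 2012.

\bibitem{W} M.~Wahl. On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460, 2019.

\end{thebibliography}

\end{document}
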